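# Using queries to identify read-twice conjunctions of μ-formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A μ-formula is an AND/OR formula over literals in which no variable is repeated. We give a deterministic polynomial time algorithm that exactly identifies any conjunction, or any disjunction, of μ-formulas in which each variable occurs at most twice altogether. There is no restriction on the number of μ-formulas, their depths, or the signs of their literals. The algorithm uses membership queries, and equivalence queries whose hypotheses are circuits.

This class contains both the μ-formulas and the read-twice DNF formulas, and its satisfiability problem is NP-complete. The algorithm extends to every read-twice formula in which only one gate has inputs that share variables. With three occurrences in place of two, identification is cryptographically hard, by work of Angluin and Kharitonov. The case of arbitrary read-twice formulas is left open.

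## 1 Definitions

### 1.1 Boolean vectors

We identify a vector $x\in\{0,1\}^n$ with the set of the $n$ literals that it makes true. For a literal $\ell$, the vector $x^\ell$ is obtained by flipping the variable of $\ell$. For a set $D$ of literals, $x-D$ is obtained by flipping the variable of every literal in $x\cap D$. To *walk* from $p$ to $q$ is to flip, one at a time, the variables on which they differ.

Let $f$ be the target function. A vector is *positive* if $f$ is 1 on it, and *negative* otherwise.

- A literal $\ell\in x$ is *critical* at $x$ if $x$ is positive and $x^\ell$ is negative.
- A literal $\ell\notin y$ *repairs* $y$ if $y$ is negative and $y^\ell$ is positive.
- For a set $J$ of literals, $y$ is *$J$-sharp* if it is negative and every literal of $J$ repairs it.

Each of these conditions can be tested by membership queries.

### 1.2 AND/OR trees

A *formula* is a rooted tree with internal vertices labelled AND or OR and leaves labelled by literals. Two leaves *meet* at their lowest common ancestor. A formula is *read-twice* if no variable occurs more than twice. It is a *μ-formula* if no variable occurs more than once, and then we identify its leaves with their literals.

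A *witness* of a μ-formula is the set of leaves reached from the root by following all children of each AND vertex and exactly one child of each OR vertex. A *cut* is defined with AND and OR exchanged. These are the minimal positive and negative witnesses of [4].

**Lemma 1** *Let $F$ be a μ-formula.*

*(a) $F(x)=1$ if and only if $x$ contains a witness. $F(x)=0$ if and only if $x$ is disjoint from some cut.*

*(b) A witness and a cut have exactly one literal in common.*

*(c) Two leaves of a witness meet at an AND vertex. Two leaves of a cut meet at an OR vertex.*

*(d) Every leaf lies in some cut. If a cut has a leaf below a vertex $N$, then its part below $N$ is a cut of the subformula at $N$, and may be exchanged for any other such cut. The same holds for witnesses.*

*(e) Suppose $F(x)=1$, and $K$ is a set of leaves any one or two of which lie in a witness contained in $x$. Then all of $K$ lies in a witness contained in $x$.*

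*Proof.* Parts (a), (c) and (d) follow from the definitions. For (b), descend from the root, taking the child chosen by the witness at an OR vertex and the child chosen by the cut at an AND vertex. This reaches their only common leaf.

For (e), build the witness downward through vertices that are true at $x$. At an OR vertex, all leaves of $K$ below it are below a single child, by (c). If there are any, that child is true at $x$, and we choose it. Otherwise we choose any true child. Q.E.D.

### 1.3 Conjunctions of μ-formulas

Let $f=F_1\wedge\dots\wedge F_m$, where each *conjunct* $F_i$ is a μ-formula. Conjuncts with different indices count as different.

**Lemma 2** *(a) If $\ell$ is critical at $x$, there is a conjunct that contains $\ell$ and all of whose witnesses inside $x$ contain $\ell$.*

*(b) If $\ell$ repairs $y$, and $C$ is a cut of a conjunct with $C\cap y=\emptyset$, then $\ell\in C$. In particular, $\ell$ occurs in every conjunct that is false at $y$.*

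*Proof.* For (a), take a conjunct that is false at $x^\ell$. For (b), $C$ must meet $x'=y^\ell$, and $\ell$ is the only literal of $x'$ outside $y$. Q.E.D.

Fix an integer $r\ge1$. The conjunction is *$r$-separated* if it satisfies the following two conditions.

- **(S1)** A variable that occurs with both signs occurs exactly twice.
- **(S2)** If $r$ distinct literals are all critical at one vector, then at most one conjunct has a cut containing all of them.

**Lemma 3** *Suppose the literals of $Z$ are all critical at $x$, and $Z$ is contained in cuts of two different conjuncts. Then at most two literals of $Z$ occur in no third conjunct. Consequently, every read-twice conjunction of μ-formulas is 3-separated.*

*Proof.* Choose a witness inside $x$ for each of the two conjuncts. A literal of $Z$ that occurs in no third conjunct lies in one of these witnesses, by Lemma 2(a). Each of the witnesses meets $Z$ at most once, by Lemma 1(b). Q.E.D.

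### 1.4 Exact identification using queries

We use the model of [3]. A *membership query* returns $f(x)$ for a chosen $x$. An *equivalence query* presents a Boolean circuit $h$. It returns "yes" if $h\equiv f$, and otherwise an arbitrary *counterexample* $x$ with $h(x)\ne f(x)$. An algorithm *exactly identifies* $f$ if it outputs a circuit equivalent to $f$. Our hypotheses need not belong to the target class.

## 2 Previous results on formulas with few occurrences

Valiant [16] identified μ-formulas using three strong oracles. Angluin [4] showed that membership queries suffice in the monotone case, and asked whether membership and equivalence queries suffice in general. Angluin, Hellerstein and Karpinski [5] proved that they do. Later work kept one occurrence per variable and allowed other gates [7] or other structures [8].

With two occurrences, polynomial time algorithms for DNF, and hence for CNF, were found by Hancock [10] and by Aizenstein and Pitt [1]. Pillaipakkamnatt and Raghavan [15] gave one whose hypotheses are themselves read-twice DNF formulas. With three occurrences, Angluin and Kharitonov [6] proved cryptographic hardness. For read-twice formulas of arbitrary depth, the general result of [2] gives *pac*-learning in time $2^{n^{1/2+o(1)}}$.

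We show that the clauses of a read-twice CNF formula can be replaced by arbitrary μ-formulas without losing polynomial time (Theorem 12 and Corollary 13). We know of no earlier polynomial time algorithm for this class.

The replacement adds a good deal of expressive power. Take any CNF formula and substitute a new variable for each occurrence of a literal. For each old variable, add a conjunct saying that all of its positive copies are false or all of its negative copies are false. The result is a read-twice conjunction of μ-formulas, and is satisfiable exactly when the original formula is. Thus some conjuncts can prevent the learner from making useful queries about the others.

For this reason we do not try to recover the trees. From each positive counterexample we obtain partial information about witnesses, and from each negative one, partial information about a cut. Lemma 1(b) gives a bilinear equation between a witness and a cut. If one factor of every term is known, the equation is linear in what remains. Most of the paper is spent arranging this.

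Several ingredients are borrowed. Lemma 1(b) is the easy half of a classical characterization of read-once functions [9, 12]. Guessing signs and correcting them on evidence comes from [5]. Grouping literals by their sensitivity is in the spirit of [1, 4, 10]. Our hypotheses are a form of span program [13], and learning by maintaining the span of the examples goes back at least to [11].

## 3 A linear learner

Let $H$ be the set of all $2n$ literals, and let $I$ be the family of subsets of $H$ with at most $r$ elements. A *positive entry* is a pair $(x,L)$ with $L\subseteq x$. A *negative entry* is a pair $(y,J)$ with $J\subseteq H\setminus y$.

A list of entries is *admissible* if one can attach

- to each positive entry $(x,L)$, a set of literals $u\subseteq x$, and
- to each negative entry $(y,J)$, a family $v\subseteq I$ none of whose members is contained in $y$,

so that for every positive entry and every negative entry,

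$$|\{S\in v:S\subseteq L\}|+|u\cap J|\quad\text{is odd.}\tag{1}$$

The learner is not given $u$ or $v$.

We work over GF(2). Let $a_L\in\mathrm{GF}(2)^I$ indicate the members of $I$ that are contained in $L$, so that $a_L(\emptyset)=1$. Let $b_J\in\mathrm{GF}(2)^H$ indicate $J$.

**Fit**

1. Let $A$ be the span of the vectors $a_L$ of the list, and $B$ the span of the vectors $b_J$. For $z\in\{0,1\}^n$, let $A(z)$ consist of the elements of $A$ supported on subsets of $z$. Let $B(z)$ consist of the elements of $B$ supported on $H\setminus z$.

2. Find an $I\times H$ matrix $\Phi$ satisfying the linear conditions

$$a_L^{\mathsf T}\Phi\, b=0\quad\text{for every positive entry }(x,L)\text{ and every }b\in B(x),\tag{2}$$

$$a^{\mathsf T}\Phi\, b_J=a(\emptyset)\quad\text{for every negative entry }(y,J)\text{ and every }a\in A(y).\tag{3}$$

3. Return the following hypothesis: $h(z)=1$ if and only if some $a\in A(z)$ has $a(\emptyset)=1$ and $a^{\mathsf T}\Phi b=0$ for all $b\in B(z)$.

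Both finding $\Phi$ and evaluating $h$ are instances of Gaussian elimination. Hence a circuit for $h$ can be built in time polynomial in $|I|$ and the length of the list.

**Lemma 4** *Fit succeeds on every admissible list. Suppose each entry of an admissible list is misclassified by the hypothesis fitted to the entries before it. Then the list has at most $|I|+|H|+|I||H|$ entries.*

*Proof.* Regard $u$ and $v$ as vectors. Equation (1) says that

$$u\cdot b_J=a_L(\emptyset)+a_L\cdot v .$$

Arrange these values in a table, with a row for each positive entry and a column for each negative entry. By the left side, the columns satisfy every linear relation that holds among the $b_J$. By the right side, the rows satisfy every linear relation that holds among the $a_L$. The table therefore defines a bilinear form on $A\times B$. Extend it to a matrix $\Phi^*$.

For $b\in B(x)$ we have $a_L^{\mathsf T}\Phi^*b=u\cdot b=0$, because the supports are disjoint. For $a\in A(y)$ we likewise have $a^{\mathsf T}\Phi^*b_J=a(\emptyset)+a\cdot v=a(\emptyset)$. Thus $\Phi^*$ solves (2) and (3).

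As the list grows, $A$ and $B$ can only grow, and the affine space of solutions can only shrink. Suppose a misclassified entry enlarges neither $A$ nor $B$.

If it is a positive entry $(x,L)$, then $a_L\in A(x)$. Since $h(x)=0$, the current $\Phi$ violates (2) for this entry. If it is a negative entry $(y,J)$, then $b_J\in B(y)$. The vector $a$ that makes $h(y)=1$ shows that $\Phi$ violates (3).

So every entry raises $\dim A$, raises $\dim B$, or lowers the dimension of the nonempty solution space. Q.E.D.

## 4 Records and discoveries

From now until Theorem 12, $f$ is an $r$-separated conjunction. The algorithm keeps the following records.

**Signs.** Some literals, initially none, are marked as *seen*. Every seen literal occurs in $f$. A variable is *two-way* if both of its literals are seen, and *one-way* otherwise. We apply the same words to its literals. By (S1), a two-way literal occurs in exactly one conjunct, and its negation occurs in a different one.

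The *preferred* literal of a one-way variable is its seen literal if it has one, and its positive literal otherwise. Let $P$ be the set of preferred literals and $T$ the set of two-way literals. We never assume that $f$ is monotone in a preferred literal.

**Clusters.** The set $T$ is partitioned into *clusters*, initially singletons. All literals of a cluster occur in the same conjunct.

**Keys.** Some $r$-element subsets of $P$, initially none, are recorded as *keys*. The literals of a key are all critical at one vector.

Suppose $Z$ is a key and a $Z$-sharp vector exists. By Lemma 2(b) and (S2), exactly one conjunct $F_Z$ has a cut containing $Z$, and

$$F_Z\text{ is the only false conjunct at every }Z\text{-sharp vector.}\tag{4}$$

A literal is *safe for $Z$* if it lies in no cut of $F_Z$ that contains $Z$. In particular, every literal not occurring in $F_Z$ is safe.

**Tables.** Each key $Z$ has two sets, initially empty. The set $R_Z\subseteq P$ consists of literals that occur in $F_Z$. The set $S_Z\subseteq T$ consists of literals safe for $Z$, at most one per variable. Both stay empty until a $Z$-sharp vector has been found. A two-way variable is *settled* for $Z$ if it has a literal in $S_Z$.

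A *discovery* is any one of the following changes: marking a new literal as seen, merging clusters, recording a new key, or enlarging some $R_Z$ or $S_Z$. When a new literal is seen, the clusters, keys and tables are reset to their initial state. Every discovery below preserves the properties just listed. A procedure that makes a discovery stops at once.

We use one kind of discovery repeatedly. Suppose that making some preferred literals true turns a positive vector into a negative one. Walking between the two vectors finds a critical literal whose negation is preferred. It occurs in $f$ and has not been seen, so we mark it. We call this *discovering a sign*.

**Lemma 5** *For fixed $r$, there are $O(n^{r+2})$ discoveries in all.*

*Proof.* At most $2n$ literals are ever marked. Between resets there are at most $2n$ merges and $\binom nr$ new keys. The tables of each key are enlarged at most $2n$ times. Q.E.D.

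## 5 Two-way variables

Let $x$ be positive. Call $K\subseteq x\cap T$ *stable* if $x-(Q\setminus K)$ is positive for every cluster $Q$. The set $x\cap T$ is stable.

We use the following observation without comment. If a cluster belongs to the conjunct $F$, then making some of its literals false makes no literal of $F$ true.

**Lemma 6** *Let $K$ be stable. Given a negative vector $q\supseteq K$ that differs from $x$ only in two-way variables, we can merge two clusters.*

*Proof.* While some literal of $x\setminus q$ fails to repair $q$, make it true in $q$. At the end, $D=x\setminus q$ is nonempty and disjoint from $K$, and all of its literals repair $q$. By Lemma 2(b), they occur in one conjunct $F$, which is false at $q$.

Suppose $D$ were contained in one cluster $Q$. Then every literal of $F$ true at $x-(Q\setminus K)$ would be true at $q$, contradicting stability. So $D$ meets two clusters, and these may be merged. Q.E.D.

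**Trim($x$)**

1. Set $K=x\cap T$. While some literal can be removed from $K$ leaving it stable, remove it.
2. For every pair of clusters $Q,Q'$, query $x-((Q\cup Q')\setminus K)$. If it is negative, merge clusters by Lemma 6.
3. Return $K$.

**Lemma 7** *Suppose Trim($x$) returns $K$.*

*(a) If $k\in K$ lies in the cluster $Q$, then $k$ is critical at $x-(Q\setminus K)$.*

*(b) Every two-way literal that is critical at $x$ belongs to $K$.*

*(c) Every conjunct $F$ has a witness $W\subseteq x$ containing all literals of $K$ that occur in $F$.*

*Proof.* Part (a) holds because $K$ is stable and $K\setminus\{k\}$ is not.

For (b), let $k\in x\cap Q$ be outside $K$. By stability, the conjunct of $Q$ has a witness inside $x\setminus\{k\}$. As $k$ occurs nowhere else, it is not critical at $x$.

For (c), let $k,k'\in K$ occur in $F$, with clusters $Q,Q'$, possibly equal. By stability and step 2, $F$ has a witness inside $x\setminus((Q\cup Q')\setminus K)$. By (a) and Lemma 2(a), this witness contains both $k$ and $k'$. Now apply Lemma 1(e). Q.E.D.

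The witness in (c) may contain two-way literals outside $K$, since a conjunct may still be divided among many clusters. The next procedure helps to detect when this matters. For any vector $y$, let $x[K,y]$ be obtained from $x$ by giving the value it has in $y$ to each two-way variable that has no literal in $K$.

**Compare($x,K,y$)**

For each $k\in K$, with cluster $Q$, test whether $k$ is critical at $x[K,y]-(Q\setminus K)$. If it is not, merge clusters by the following lemma.

**Lemma 8** *If $K$ was returned by Trim($x$) and a test in Compare fails, we can merge two clusters.*

*Proof.* Walk from $x-(Q\setminus K)$ to $x[K,y]-(Q\setminus K)$. The variables flipped are two-way and have no literal in $K\cup Q$. By Lemma 7(a), $k$ is critical at the start. Take a step from $e$ to $e^\ell$, with $\ell\in e$, at which $k$ stops being critical.

If $e^\ell$ is negative, apply Lemma 6. Otherwise $(e^\ell)^k$ is positive, so both $k$ and $\neg\ell$ repair the negative vector $e^k$. By Lemma 2(b) they occur in the same conjunct. Since $\neg\ell\notin Q$, we may merge their clusters. Q.E.D.

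## 6 Counterexamples without a key

We keep a *base list* of entries and one further list for each key. A negative counterexample is assigned to a list as follows.

**Raise($y$)**

1. Set $y^*=y$. While some preferred literal is false at $y^*$ and does not repair $y^*$, make it true. Let $J=P\setminus y^*$.
2. If $J$ contains no key, return $(y,J)$ for the base list.
3. Otherwise choose a key $Z\subseteq J$. If $J\not\subseteq R_Z$, add $J$ to $R_Z$, which is a discovery. If $J\subseteq R_Z$, return $(y,J)$ for the list of $Z$.

The vector $y^*$ is $J$-sharp and agrees with $y$ on all two-way variables. Also $J\cap y=\emptyset$. The discovery in step 3 is justified by (4) and Lemma 2(b).

A positive counterexample is prepared for the base list as follows.

**Prepare-base($x$)**

1. Set $\hat x=x$. While some preferred literal is true but not critical at $\hat x$, make it false. Let $U=P\cap\hat x$.
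2. If some $r$-element subset of $U$ is not a key, record it as a key.
3. Let $K=\mathrm{Trim}(\hat x)$, and return $(x,U\cup K)$.

The auxiliary objects $y^*$, $\hat x$, $U$ and $K$ are stored with their entries. Every positive entry of the base list is checked against every negative one.

**Check-base**

1. If $U\cap J\ne\emptyset$, return.
2. Let $p=\hat x[K,y]$. If $p$ is negative, merge clusters by Lemma 6.
3. Let $q$ be $p$ with the one-way variables set as in $y^*$. This only makes preferred literals true, since $U\cap J=\emptyset$. If $q$ is negative, discover a sign.

**Lemma 9** *Suppose the entries of the base list were produced with the current records, and all pairs have passed Check-base without a discovery. Then the list is admissible.*

*Proof.* For each negative entry $(y,J)$, fix a cut $C$ of some conjunct with $C\cap y^*=\emptyset$. Then $C\cap P=J$ by Lemma 2(b), and the set $C'=C\cap(P\cup T)$ is disjoint from $y$. Let $v$ consist of the nonempty subsets of $C'$ with at most $r$ elements. Let every $u$ be empty.

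Take a positive entry $(x,U\cup K)$, and put

$$j=|(U\cup K)\cap C'|=|U\cap J|+|K\cap C|.$$

Every $r$-element subset of $U$ is a key and $J$ contains no key, so $|U\cap J|\le r-1$. Lemmas 7(c) and 1(b) give $|K\cap C|\le1$. Hence $j\le r$.

If $j$ were 0, the vector $q$ of Check-base would be disjoint from $C$, and therefore negative. So $1\le j\le r$. The quantity in (1) is then $2^j-1$, which is odd. Q.E.D.

## 7 Counterexamples with a key

Fix a key $Z$. For all negative entries in its list, the false conjunct at $y^*$ is the same, namely $F_Z$. Positive counterexamples are prepared for this list as follows.

**Prepare($Z,x$)**

1. Obtain $\hat x$ from $x$ by making every literal of $P\setminus R_Z$ true. If $\hat x$ is negative, discover a sign.
2. While some literal of $S_Z$ is false at $\hat x$ and can be made true leaving $\hat x$ positive, make it true.
3. Let $K=\mathrm{Trim}(\hat x)$, and return $(x,K\cap x)$.

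Every positive entry of the list is checked against every negative one.

**Check($Z$)**

1. Run Compare($\hat x,K,y$).
2. Let $w$ be $y^*$ with each unsettled two-way variable set as in $\hat x$. If $w$ is not $J$-sharp, make a discovery by the following lemma.

**Lemma 10** *If $w$ is not $J$-sharp, we can discover a sign or settle a new variable.*

*Proof.* Write $F=F_Z$. Walking from $y^*$ to $w$, find a $J$-sharp vector $e$ and a literal $\ell\in e$ of an unsettled variable such that $e'=e^\ell$ is not $J$-sharp. Queries distinguish three cases.

*Case 1: $e'$ is positive.* Then $\neg\ell$ repairs $e$, so it occurs in $F$ by (4). Thus $\ell$ does not occur in $F$, and we add $\ell$ to $S_Z$.

*Case 2: $e'$ is negative and some $s\in Z$ does not repair it.* Then $\ell$ is critical at $e^s$. If $\ell$ does not occur in $F$, it is safe. If it does, take a witness of $F$ inside $e^s$. This witness contains $\ell$ by Lemma 2(a), and contains $s$ because $F(e)=0$. By Lemma 1(b), no cut contains both, so $\ell$ is again safe. We add $\ell$ to $S_Z$.

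*Case 3: $e'$ is $Z$-sharp and some $t\in J\setminus Z$ does not repair it.* The vector $g=(e')^t$ is negative. Suppose first that $g^s$ is negative for some $s\in Z$. Then making $t$ true turns the positive vector $(e')^s$ into a negative one, and we discover a sign.

Otherwise $g$ is $Z$-sharp, so $F(g)=0$ by (4). But $F(e^t)=1$, and $g$ is obtained from $e^t$ by making $\ell$ false. Hence $\ell$ occurs in $F$ and $\neg\ell$ does not. We add $\neg\ell$ to $S_Z$. Q.E.D.

The next lemma is the central step. Once the checks pass, the literal common to a witness and a cut is always known on at least one side.

**Lemma 11** *Suppose the entries of the list of $Z$ were produced with the current records, and all pairs have passed Check($Z$) without a discovery. Then the list is admissible.*

*Proof.* A list with no negative entry is admissible, so assume there is one, and write $F=F_Z$. For each negative entry, fix a cut $C$ of $F$ disjoint from $y^*$. Then $Z\subseteq J\subseteq C$. For each positive entry, fix a witness $W\subseteq\hat x$ of $F$ as in Lemma 7(c).

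We first note that

$$\text{every one-way literal of }F\text{ that is not preferred is false at }\hat x.\tag{5}$$

Indeed, its negation does not occur in $F$, so that negation is outside $R_Z$ and was made true by Prepare.

Fix a positive entry and a negative entry, and let $t$ be the unique literal of $W\cap C$. We claim that $t\in K\cup J$.

Suppose not. Let $N$ be the highest vertex on the path from the root to $t$ whose subtree contains no literal of $J$. It is not the root, since $J\ne\emptyset$. Some $s\in J$ meets $t$ at the parent of $N$. Both literals are in $C$, so that parent is an OR vertex.

*Case 1: some $k\in K$ lies below $N$.* Let $Q$ be its cluster, and let

$$q=\hat x[K,y]-(Q\setminus K).$$

We show that every literal of $C$ below $N$ is false at $q$. If it is one-way, then it is not preferred, since $C\cap P=J$, and (5) applies. If it is two-way, then it is false at $y$. It is also outside $K$, because $K\cap C\subseteq W\cap C=\{t\}$. So it is false at $\hat x[K,y]$, and remains false when literals of $Q$ are made false.

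Thus the subformula at $N$ is false at $q$, and no witness of $F$ inside $q$ contains $k$. Since $k$ occurs only in $F$, it is not critical at $q$. This contradicts the fact that Compare passed.

*Case 2: no literal of $K$ lies below $N$.* By Lemma 1(d), the part of $C$ below $N$ can be changed to include any chosen leaf below $N$. The resulting cut still contains $Z$. Hence no literal below $N$ is safe.

We show that every literal $\ell\in W$ below $N$ is true at the vector $w$ of Check($Z$).

- If $\ell$ is one-way, it is preferred by (5). It is outside $J$, so it is true at $y^*$ and at $w$.
- If $\ell$ is two-way and its variable is unsettled, it is true at $w$ because it is true at $\hat x$.
- Its variable cannot be settled. Otherwise $\neg\ell\in S_Z$, as $\ell$ is not safe. Step 2 of Prepare would then leave $\ell$ critical at $\hat x$, and Lemma 7(b) would put $\ell$ in $K$.

Thus the subformula at $N$ is true at $w$. But $w$ is $J$-sharp, so $F$ has a cut disjoint from $w$, and this cut contains $s$. It passes through the OR vertex above $N$, and therefore through $N$. This contradiction proves the claim.

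Now attach $u=W\cap R_Z$ to each positive entry. We have $u\subseteq x$, because Prepare does not change the variables of $R_Z$. To each negative entry attach the family $v$ of singletons $\{\ell\}$ with $\ell\in C\cap T$. These literals are false at $y$. Since $J\subseteq R_Z$, the quantity in (1) is

$$|K\cap x\cap C|+|W\cap J|.$$

Both sets are contained in $\{t\}$, and they are disjoint. If $t\in J$, the second contains $t$. If $t\in K$, then $t\in x$, because every two-way literal of $\hat x\setminus x$ is safe and $t$ is not. In that case the first contains $t$. So the sum is 1. Q.E.D.

## 8 The main procedure

**Identify**

1. Initialize the records.
2. Empty the base list and the list of every key.
3. Apply Fit to each list, and let $h$ be the conjunction of the resulting hypotheses. Make an equivalence query with $h$. If the answer is "yes", output $h$ and halt.
4. If the counterexample is negative, apply Raise. If it is positive, choose a list whose hypothesis rejects it, and apply that list's preparation procedure.
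5. Run the check for the chosen list on the new entry paired with each entry of the opposite sign in that list.
6. If a discovery interrupted step 4 or 5, go to step 2. Otherwise append the new entry and go to step 3.

**Theorem 12** *For every fixed $r$, Identify exactly identifies every $r$-separated conjunction of μ-formulas over $n$ variables. It runs in deterministic time polynomial in $n$, using membership queries and $O(n^{3r+3})$ equivalence queries with circuits as hypotheses.*

*Proof.* The records do not change between discoveries. By Lemmas 9 and 11, all lists are admissible whenever step 3 is reached, so Fit succeeds.

Each new entry is misclassified by the hypothesis of the list that receives it. For a positive entry, this is how the list was chosen. A negative counterexample is accepted by the hypotheses of all the lists.

By Lemma 4, each list therefore receives $O(n^{r+1})$ entries between discoveries. There are $O(n^r)$ lists, and $O(n^{r+2})$ discoveries by Lemma 5. Every counterexample produces an entry or a discovery, which gives the bound on equivalence queries. Each procedure takes polynomial time, and the algorithm halts only on the answer "yes". Q.E.D.

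**Corollary 13** *Read-twice conjunctions of μ-formulas, and read-twice disjunctions of μ-formulas, can be exactly identified in polynomial time using membership queries and equivalence queries with circuits.*

*Proof.* Use Lemma 3 and Theorem 12 with $r=3$. For a disjunction, identify its complement. Q.E.D.

The theorem also permits some variables to occur many times. Suppose (S1) holds, and any two conjuncts share at most $d$ literals that occur more than twice. Then the conjunction is $(d+3)$-separated by Lemma 3, so it is identified in polynomial time for fixed $d$.

Nor does the sharing have to take place at the root. Say that a read-twice formula has *one sharing gate* if there is a vertex $g$ at which the two leaves of every repeated variable meet. The vertex $g$ may have any number of children.

**Corollary 14** *Read-twice formulas with one sharing gate can be exactly identified in polynomial time using the same queries.*

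*Proof.* Let $\varphi$ be such a formula, and suppose first that $g$ is an AND vertex. Consider the subformulas that hang off the path from the root to $g$, above $g$. Call one an *AND-sibling* or an *OR-sibling* according to the label of its parent. By distributivity,

$$\varphi\equiv\bigwedge_E\,(E\vee O_E).$$

Here $E$ ranges over the AND-siblings and the children of $g$. The formula $O_E$ is the disjunction of the OR-siblings attached above $E$, and is omitted if there are none. Each conjunct is a μ-formula, and (S1) holds.

We verify (S2) for $r=4$. Suppose four literals are critical at one vector and lie together in cuts of two different conjuncts. Only literals of OR-siblings can occur in three conjuncts. By Lemma 3, at least two of the four therefore belong to OR-siblings.

These two lie in a common cut, so they meet at an OR vertex in some $O_E$, and hence also in $\varphi$. On the other hand, each is critical and occurs only once in $\varphi$. So both belong to any witness of the tree $\varphi$ made of leaves true at that vector, and they meet at an AND vertex. This is a contradiction, and Theorem 12 applies.

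If $g$ is an OR vertex, the same argument applies to $\neg\varphi$. We try both alternatives, abandoning a run if one of its steps fails or it exceeds the time bound. Q.E.D.

By the standard simulation of equivalence queries [3], all these classes are also *pac*-learnable with membership queries in polynomial time, under every distribution.

## 9 The role of the two conditions

The following reductions show that removing either condition leads to a much more general problem. The first is the reduction of Angluin and Kharitonov [6]. The second uses the familiar replacement of a variable by two monotone variables, as in [14].

**Proposition 15** *Consider exact identification with the queries of Section 1.4, in time polynomial in $n$ and a given bound on the size of the target.*

*(a) An algorithm for conjunctions of μ-formulas with at most three occurrences of each variable yields one for all formulas. This holds even if the conjunctions satisfy (S2) with $r=3$.*

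*(b) An algorithm for arbitrary conjunctions of monotone μ-formulas yields one for all CNF formulas.*

*Proof.* For (a), let $\varphi$ have at most $s\ge2$ leaves. If its $j$th leaf uses $X_i$, replace that variable by $X_{i,j}$. Conjoin the clauses $\neg X_{i,j}\vee X_{i,j+1}$ for all $i$ and $j$, with $j$ taken modulo $s$. Each variable occurs at most three times, and only one conjunct can have more than two leaves. The new formula agrees with $\varphi$ when the copies of each variable are equal, and is 0 otherwise.

For (b), take a CNF formula with no repeated variable in any clause. Replace $X_i$ and $\neg X_i$ by new variables $A_i$ and $B_i$. To each clause add the disjuncts $A_i\wedge B_i$, for all $i$ such that the clause does not mention $X_i$. Conjoin all the clauses $A_i\vee B_i$. The value is 0 if some pair $(A_i,B_i)$ is $(0,0)$. Otherwise it is 1 if some pair is $(1,1)$. On the remaining vectors it agrees with the original formula.

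In both cases, membership queries to the new formula can be simulated. For an equivalence query, compose the hypothesis with the encoding of the old vectors. Either the result is correct and we stop, or the encoded counterexample is a legal reply. Q.E.D.

Angluin and Kharitonov [6] proved that formulas cannot be predicted in polynomial time with membership queries, assuming that factoring Blum integers is intractable. Under that assumption, "twice" in Corollary 13 cannot be replaced by "three times".

## 10 Comments

We have not settled whether all read-twice formulas can be identified in polynomial time. Our proof relies on the fact that making a two-way literal false cannot help the conjunct that contains it. This can fail when there are several sharing gates. Lemma 4 makes no assumption about the target, so it would suffice to produce admissible lists in that setting.

Two smaller questions remain. Can the classes treated here be identified using formulas as hypotheses? And how far can the bound of $O(n^{12})$ equivalence queries for read-twice conjunctions be reduced?
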